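\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\Ran}{Ran}
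\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[The control problem on convex domains]{The control problem of the heat equation on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the heat equation with Neumann or Dirichlet boundary conditions on a convex domain in $\RR^d$, which may be unbounded and
non-smooth. We prove null-controllability in any time whenever the control set fills a proportion $\gamma$ of every Euclidean ball
of radius $\rho$ centred in the domain. The control cost is bounded in terms of $d$, $\gamma$, $\rho$, and the time alone. On convex
domains that do not become arbitrarily thin at infinity, this thickness condition is also necessary. Bounded time-dependent
potentials are allowed if the control set contains a relatively dense family of equal balls. The main tool is a Carleman estimate
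for the Neumann Laplacian on convex domains, which is proved together with a Liouville theorem by induction on the dimension.
\end{abstract}

\maketitle

\section{Introduction and main result}\label{sec:intro}

Let $\Omega\subset\RR^d$, $d\in\NN$, be non-empty, open, and convex. For $\bullet\in\{D,N\}$ we write $\Delta_\Omega^\bullet$ for
the Dirichlet or Neumann Laplacian in $L^2(\Omega)$, with form domain $H_0^1(\Omega)$ or $H^1(\Omega)$, and
$\EE_\Omega^\bullet(\lambda)$ for the spectral projection of $-\Delta_\Omega^\bullet$ associated with $[0,\lambda]$. Given $T>0$, a
measurable set $\omega\subset\Omega$, and a real-valued $V\in L^\infty((0,T)\times\Omega)$, we study the system
\begin{equation}\label{eq:heat}
 \partial_tu(t)-\Delta_\Omega^\bullet u(t)+V(t)u(t)=\chi_\omega v(t)\quad\text{for }0<t<T,\qquad u(0)=u_0.
\end{equation}
It is \emph{null-controllable in time $T$} if each $u_0\in L^2(\Omega)$ admits a control $v\in L^2((0,T)\times\omega)$ for which the
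mild solution vanishes at time $T$. The \emph{control cost} $C_T$ is then the least constant such that $v$ can always be chosen with
$\|v\|\le C_T\|u_0\|$. By duality, $C_T$ is also the least constant in the observability inequality
\begin{equation}\label{eq:obs}
 \norm{w(T)}{L^2(\Omega)}^2\le C_T^2\int_0^T\norm{w(t)}{L^2(\omega)}^2\dd t
\end{equation}
for the solutions of $\partial_tw-\Delta_\Omega^\bullet w+V(T-t)w=0$.

On bounded smooth domains, null-controllability goes back to \cite{LR95,FI96}. On $\RR^d$ with $V=0$ it is equivalent to thickness
of $\omega$, see \cite{EV18,WWZZ19}, and the dependence of the cost on the geometry of $\omega$ is studied in \cite{EV18,NTTV20} on
the basis of Kovrijkine's inequality \cite{Kov01}. Egidi and Seelmann \cite{ES22} used a reflection principle to transfer these
bounds, for both boundary conditions, to half-spaces, orthants, sectors of angle $\pi/2^n$, and certain triangles and prisms.
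Further domains generated by reflections are treated in \cite{ES21}. In \cite{ES22} they conjecture that flatness of the boundary is
the reason why such bounds do not depend on the domain.

For non-smooth domains without symmetry, the two boundary conditions are understood to very different degrees. Under Dirichlet
conditions, null-controllability is known on bounded convex domains \cite{PW13} and on bounded, locally star-shaped Lipschitz
domains \cite{AEWZ14}. Under Neumann conditions, Burq and Moyano \cite{BM23} treat $W^{2,\infty}$ boundaries by doubling the domain.
For general convex domains, Stollmann and Stolz \cite{SS21} prove an uncertainty principle for the Neumann Laplacian, but only at low
energies, which is not enough for null-controllability. Recent results on unique continuation at a Neumann boundary cover
$C^{1,\alpha}$ domains \cite{Wei26} and planar convex domains \cite{CZZ25}.

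In this paper we show that convexity, without any flatness or symmetry, yields control cost bounds that are independent of the
domain, for both boundary conditions. Flatness alone does not, see Remark~\ref{rmk:flat}. We write $B(y,\rho)$ for the open
Euclidean ball, $|\cdot|$ for the Lebesgue measure, and $V_-=\max\{-V,0\}$.

\begin{thm}\label{thm:main}
For $d\in\NN$ and $L\ge1$ there is $K=K(d,L)>0$ such that the following holds for every non-empty open convex set
$\Omega\subset\RR^d$, every measurable $\omega\subset\Omega$, both $\bullet\in\{D,N\}$, and all $\rho,T>0$.
\begin{enumerate}[\upshape(a)]
\item Let $V=0$ and $\gamma\in(0,1]$. Suppose that for each $x\in\Omega$ there is $y$ with
\begin{equation}\label{eq:hyp}
 |x-y|\le L\rho,\qquad B(y,2\rho)\subset\Omega,\qquad|\omega\cap B(y,\rho)|\ge\gamma|B(y,\rho)|.
\end{equation}
Then, for all $\lambda\ge0$ and $f\in\Ran\EE_\Omega^\bullet(\lambda)$,
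\begin{equation}\label{eq:spectral}
 \norm{f}{L^2(\Omega)}\le\Bigl(\frac2\gamma\Bigr)^{K(1+\rho\sqrt\lambda)}\norm{f}{L^2(\omega)},
\end{equation}
and \eqref{eq:heat} is null-controllable in time $T$ with
\begin{equation}\label{eq:cost-a}
 C_T\le\frac1{\sqrt T}\Bigl(\frac2\gamma\Bigr)^{K}\exp\Bigl(\frac{K\rho^2\ln^2(2/\gamma)}{T}\Bigr).
\end{equation}
\item Let $V\in L^\infty((0,T)\times\Omega)$ be real-valued. Suppose that for each $x\in\Omega$ there is $y$ with $|x-y|\le L\rho$
and $B(y,\rho)\subset\omega$. Then \eqref{eq:heat} is null-controllable in time $T$ with
\begin{equation}\label{eq:cost-b}
 C_T\le\frac1{\sqrt T}\exp\Bigl(K\Bigl(1+\frac{\rho^2}{T}+\rho^{4/3}\norm{V}{\infty}^{2/3}\Bigr)+T\norm{V_-}{\infty}\Bigr).
\end{equation}
\end{enumerate}
\end{thm}

The bounds \eqref{eq:spectral} and \eqref{eq:cost-a} depend on $\gamma$, $\rho$, $\lambda$, and $T$ in the same way as those for
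$\RR^d$ in \cite{Kov01,NTTV20}. The constant $K$ comes from a compactness argument and is not explicit. The main content of the
theorem is the Neumann case. Here we know of no earlier null-controllability result that covers all bounded convex domains in
dimension $d\ge3$, even for $V=0$ and a ball $\omega$.

The difficulty is a sign. The Dirichlet results rest on Rellich's identity, whose boundary term
\[
 \int_{\partial\Omega}(x-y)\cdot\nu\,\bigl(|\partial_\nu u|^2-|\nabla_{\mathrm{tan}}u|^2\bigr),\qquad y\in\Omega,
\]
is favourable if $u=0$ on $\partial\Omega$ and unfavourable if $\partial_\nu u=0$. Flattening and reflecting does not help either,
since a convex boundary in general leads to discontinuous coefficients. We therefore keep just one consequence of reflection. On a
half-space, a non-zero solution of $(\Delta+z)u=0$ with either boundary condition cannot decay exponentially in an inward direction.
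We prove this Liouville property for every convex domain other than the whole space that contains an open cone. By compactness, it
shows that a layer of width $1/\tau$ along the boundary can be absorbed in a Carleman estimate with large parameter $\tau$, so that
no boundary integral ever appears. The Liouville property is in turn derived from Carleman estimates. This is not circular, because
a convex set looks like a cylinder near infinity, which allows an induction on the dimension. The scheme is inspired by Federer's
dimension reduction \cite{Fed70} and by the inductive treatment of $N$-body eigenfunctions by Froese and Herbst \cite{FH82}.

Section~\ref{sec:appl} contains applications of Theorem~\ref{thm:main}, among them a characterization of the control sets. The
Carleman estimate and the Liouville theorem are established in Section~\ref{sec:carleman}, and Theorem~\ref{thm:main} is deduced in
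Section~\ref{sec:proof}. Appendix~\ref{sec:app} supplies an interior estimate for harmonic functions.

\section{Applications}\label{sec:appl}

In this section $\Omega$ is non-empty, open, and convex, and $\bullet\in\{D,N\}$. The \emph{recession cone} of $\Omega$ is the closed
convex cone $\rec\Omega=\{b\colon\Omega+b\subset\Omega\}$. We say that $\Omega$ has \emph{aperture at least $\kappa\in(0,1]$} if
$B(b,\kappa)\subset\rec\Omega$ for some unit vector $b$. Every open convex cone has this property for some $\kappa$, and so does
the epigraph of every Lipschitz convex function.

\subsection{Null-controllability from thick sets}

Here we take $V=0$.

\begin{defin}
Let $\gamma\in(0,1]$ and $\rho>0$. A measurable set $\omega\subset\Omega$ is \emph{$(\gamma,\rho)$-thick in $\Omega$} if
\[
 |\omega\cap B(x,\rho)|\ge\gamma|B(x,\rho)|\qquad\text{for all }x\in\Omega.
\]
It is \emph{thick in $\Omega$} if this holds for some $\gamma$ and $\rho$.
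\end{defin}

Note that the comparison is with the full ball. We make no claim about bounds under the weaker condition with
$|\Omega\cap B(x,\rho)|$ on the right-hand side, which would admit arbitrarily thin domains.

\begin{lemma}\label{lem:thick}
Let $\omega$ be $(\gamma,\rho)$-thick in $\Omega$, and set $r=\gamma\rho/(6d)$. Then for each $x\in\Omega$ there is
$y\in B(x,2\rho)$ with $B(y,2r)\subset\Omega$ and $|\omega\cap B(y,r)|\ge2^{-d-1}\gamma|B(y,r)|$.
\end{lemma}

\begin{proof}
Put $B=B(x,\rho)$. The inner parallel sets of $\Omega\cap B$ are convex subsets of $B$, so their perimeter is at most $d|B|/\rho$.
By the coarea formula, the points of $\Omega\cap B$ within distance $3r$ of $\partial(\Omega\cap B)$ have measure at most
$\gamma|B|/2$. Removing them from $\omega\cap B$ leaves a set $E$ with $|E|\ge\gamma|B|/2$. The mean of $|E\cap B(y,r)|$ over
$y\in B(x,2\rho)$ is at least $2^{-d-1}\gamma|B(0,r)|$. Any $y$ for which this value is reached lies within distance $r$ of $E$, and
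hence $B(y,2r)\subset\Omega$.
\end{proof}

\begin{prop}[A bound for all convex domains]\label{prop:uniform}
There is $K=K(d,\gamma)$ such that, whenever $\omega$ is $(\gamma,\rho)$-thick in $\Omega$, the system \eqref{eq:heat} with $V=0$ is
null-controllable in any time $T>0$ with
\[
 C_T\le\frac{K}{\sqrt T}\exp\Bigl(\frac{K\rho^2}{T}\Bigr).
\]
In particular, this applies to every bounded convex $\Omega$ and every $\omega\subset\Omega$ of positive measure, with
$\rho=\diam\Omega$ and $\gamma=|\omega|/|B(0,\rho)|$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:thick}, condition \eqref{eq:hyp} holds with $(\rho,\gamma)$ replaced by $(r,2^{-d-1}\gamma)$ and with
$L=12d/\gamma$.
\end{proof}

The next result extends the characterization of \cite{EV18,WWZZ19} from $\RR^d$ to convex domains. Its hypothesis holds, for
instance, for bounded domains, for domains of positive aperture, and for Cartesian products of these.

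\begin{prop}[Characterization of control sets]\label{prop:char}
Suppose that $\inf_{x\in\Omega}|\Omega\cap B(x,1)|>0$ and $V=0$. For measurable $\omega\subset\Omega$ the following are equivalent:
\begin{enumerate}[\upshape(i)]
\item $\omega$ is thick in $\Omega$;
\item \eqref{eq:heat} is null-controllable in every time $T>0$;
\item \eqref{eq:heat} is null-controllable in some time $T>0$.
\end{enumerate}
\end{prop}

\begin{proof}
In view of Proposition~\ref{prop:uniform}, it remains to show that (iii) implies (i). Lemma~\ref{lem:thick}, applied to the set
$\Omega$ itself, gives $r>0$ such that each $x\in\Omega$ is within distance $2$ of a point $y$ with $B(y,r)\subset\Omega$. Fix
$g\in C_c^\infty(B(0,r))$ with $\norm{g}{2}=1$, and put $w(t)=\ee^{t\Delta_\Omega^\bullet}g(\cdot-y)$. Jensen's inequality for the
spectral measure gives $\norm{w(T)}{2}\ge\exp(-T\norm{\nabla g}{2}^2)$. Moreover, $|w(t)|\le\norm{g}{\infty}$, and the
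Davies--Gaffney estimate \cite{Dav92} gives $\norm{w(t)}{L^2(\Omega\setminus B(y,r+R))}\le\ee^{-R^2/(4t)}$. Hence \eqref{eq:obs}
implies
\[
 \ee^{-2T\norm{\nabla g}{2}^2}\le C_T^2\,T\bigl(\norm{g}{\infty}^2\,|\omega\cap B(x,2+r+R)|+\ee^{-R^2/(2T)}\bigr).
\]
Choosing $R$ large, independently of $x$, proves (i).
\end{proof}

\begin{prop}[Convex cones and sectors]\label{prop:cones}
Let $\Omega$ have aperture at least $\kappa$, and let $\omega=\Omega\cap S$ with $S$ being $(\gamma,\rho)$-thick in $\RR^d$. Then
\eqref{eq:spectral} and, for $V=0$, \eqref{eq:cost-a} hold with $K$ depending only on $d$ and $\kappa$. This includes planar sectors
of every angle in $(0,\pi]$.
\end{prop}

\begin{proof}
Condition \eqref{eq:hyp} holds with $y=x+2\rho b/\kappa$ and $L=2/\kappa$.
\end{proof}

\begin{rmk}\label{rmk:flat}
Proposition~\ref{prop:uniform} fails for non-convex polygons. Join two unit squares by a channel of length $1$ and width $\eps$, and
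let $\omega$ be one of the squares. Its thickness parameters do not depend on $\eps$. Let $g$ be $0$ on $\omega$, $1$ on the other
square, and affine in the channel. Then $\norm{\ee^{t\Delta^N}g-g}{2}^2\le t\norm{\nabla g}{2}^2=t\eps$, so the best constant in
\eqref{eq:obs} tends to infinity as $\eps\to0$.
\end{rmk}

\subsection{Null-controllability from equidistributed sets}

Let $0<\delta<G/2$. As in \cite{NTTV20,ES22}, a measurable set $S\subset\RR^d$ is \emph{$(G,\delta)$-equidistributed} if it contains
a ball of radius $\delta$ inside each cube $Gj+(0,G)^d$, $j\in\ZZ^d$.

\begin{prop}[Time-dependent potentials]
Let $\Omega$ have aperture at least $\kappa$, let $\omega=\Omega\cap S$ with a $(G,\delta)$-equidistributed set $S$, and let
$V\in L^\infty((0,T)\times\Omega)$ be real-valued. Then \eqref{eq:heat} is null-controllable in time $T$, and \eqref{eq:cost-b} holds
with $\rho=\delta$ and with $K$ depending only on $d$, $\kappa$, and $G/\delta$.
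\end{prop}

\begin{proof}
For $x\in\Omega$, the ball $B(x+\sqrt dGb/\kappa,\sqrt dG)$ lies in $\Omega$ and contains one of the cubes. Thus
Theorem~\ref{thm:main}\,(b) applies with $L=2\sqrt dG/(\kappa\delta)$.
\end{proof}

If $\Omega$ is bounded, Theorem~\ref{thm:main}\,(b) applies to every $\omega$ containing a ball of radius $\rho$, with
$L=(\diam\Omega)/\rho$.

\section{A Carleman estimate and a Liouville theorem}\label{sec:carleman}

In this section $\Omega\subset\RR^n$ is non-empty, open, and convex, and $\bullet\in\{D,N\}$ is fixed. We write $B_r=B(0,r)$,
$\jp{x}=(1+|x|^2)^{1/2}$, and $\norm{\cdot}{E}$ for the norm of $L^2(\Omega\cap E)$. A \emph{normal} at $p\in\partial\Omega$ is a
unit vector $\nu$ with $(x-p)\cdot\nu\le0$ for all $x\in\Omega$. An inequality involving $\nu$ on a part of $\partial\Omega$ refers to
all normals at all points of that part. Thus $b\in\rec\Omega$ if and only if $b\cdot\nu\le0$ on $\partial\Omega$, and $a$ is an
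interior point of $\rec\Omega$ if and only if $a\cdot\nu\le-c$ on $\partial\Omega$ for some $c>0$. We call $\Omega$ a
\emph{cylinder} if $\rec\Omega$ contains a line.

The boundary condition is localized as follows. Let $\cQ$ be $H_0^1(\Omega)$ if $\bullet=D$ and $H^1(\Omega)$ if $\bullet=N$. For a
bounded open set $U\subset\RR^n$, let $\cW(\Omega,U)$ consist of all $u\in L^2(\Omega\cap U)$ with $\Delta u\in L^2(\Omega\cap U)$ such
that $\zeta u\in\cQ$ for all $\zeta\in C_c^\infty(U)$ and
\[
 \int_\Omega\nabla u\cdot\nabla\psi=-\int_\Omega\psi\,\Delta u
\]
for all $\psi\in\cQ$ that vanish outside a compact subset of $U$. The choice $\psi=\zeta^2\bar u$ gives Caccioppoli's inequality
\begin{equation}\label{eq:cacc}
 \norm{\nabla u}{B(x,r)}\le C\bigl(r^{-1}\norm{u}{B(x,2r)}+r\norm{\Delta u}{B(x,2r)}\bigr),\qquad B(x,2r)\subset U,
\end{equation}
with a universal constant.

\begin{thm}\label{thm:carleman}
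Let $X_0,X\subset\RR^n$ be bounded open sets with $\overline{X_0}\subset X$, let $Z\subset\CC$ be compact, and let $c>0$. Let
$\varphi$ be real-valued and smooth near $\overline X$, and suppose that for $x\in\overline X$ and $\xi\in\RR^n$
\begin{equation}\label{eq:pseudo}
 (\xi+\ii\nabla\varphi)\cdot(\xi+\ii\nabla\varphi)\in Z
 \quad\Longrightarrow\quad
 \varphi''(\xi,\xi)+\varphi''(\nabla\varphi,\nabla\varphi)>0.
\end{equation}
Then there are $C,\tau_0>0$, depending only on these data, with the following property. If $\Omega$ is convex with
$\nabla\varphi\cdot\nu\le-c$ on $\partial\Omega\cap X$, then
\begin{equation}\label{eq:carleman}
 \tau^3\norm{\ee^{\tau\varphi}u}{X_0}^2\le C\norm{\ee^{\tau\varphi}(\Delta+\tau^2z)u}{X}^2
 +C\tau^4\norm{\ee^{\tau\varphi}u}{X\setminus X_0}^2
\end{equation}
for all $\tau\ge\tau_0$, $z\in Z$, and $u\in\cW(\Omega,X)$.
\end{thm}

The product in \eqref{eq:pseudo} is bilinear, and \eqref{eq:pseudo} is H\"ormander's subellipticity condition. The relevant $\xi$
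form a bounded set. Therefore the condition is stable under $C^2$-small perturbations of $\varphi$, and if it holds at a point, then
it holds in a neighbourhood. The last term in \eqref{eq:carleman} replaces the usual assumption of compact support, which is
inconvenient here because cut-off functions destroy the Neumann condition.

\begin{thm}\label{thm:liouville}
Let $\Omega\ne\RR^n$ be convex, let $a$ be an interior point of $\rec\Omega$, and let $z\in\CC$. Suppose that $u\in\cW(\Omega,B_R)$
for all $R$, that $(\Delta+z)u=0$, and that $\jp{x}^{-m}\ee^{a\cdot x}u\in L^2(\Omega)$ for some $m\ge0$. Then $u=0$.
\end{thm}

The two theorems are proved together. Lemmas~\ref{lem:layer} and~\ref{lem:LtoC} lead from the second to the first, and
Lemmas~\ref{lem:cylinder} and~\ref{lem:pointed} lead back, one dimension higher.

\subsection{From the Liouville theorem to the Carleman estimate}

\begin{lemma}\label{lem:layer}
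{\upshape(a)} Assume Theorem~\ref{thm:liouville} in $\RR^n$. For all $M\ge1$ and $\eta>0$ there is $R\ge8$ with the following
property. If $\Omega$ is convex, $0\in\partial\Omega$, $|a|\le M$, $|z|\le M$, and $a\cdot\nu\le-1/M$ on $\partial\Omega\cap B_R$,
then
\begin{equation}\label{eq:layer}
 \norm{u}{B_8}\le\eta\norm{\jp{x}^{-n-1}\ee^{a\cdot x}u}{B_R}+R\norm{(\Delta+z)u}{B_R},\qquad u\in\cW(\Omega,B_R).
\end{equation}

{\upshape(b)} Assume Theorem~\ref{thm:liouville} only for cylinders in $\RR^n$. Then the same holds under the additional hypothesis
that some unit vector $b$ satisfies $|b\cdot\nu|\le1/R$ on $\partial\Omega\cap B_R$.
\end{lemma}

\begin{proof}
Suppose that for each $R=j\ge8$ there is a counterexample $(\Omega_j,a_j,z_j,u_j)$, together with $b_j$ in case (b). We normalize it
so that
\begin{equation}\label{eq:normalized}
 \norm{u_j}{B_8}=1,\qquad\norm{\jp{x}^{-n-1}\ee^{a_j\cdot x}u_j}{B_j}\le\frac1\eta,\qquad\norm{(\Delta+z_j)u_j}{B_j}\le\frac1j,
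\end{equation}
with norms taken in $\Omega_j$. Along a subsequence, $a_j\to a\ne0$, $z_j\to z$, and $b_j\to b$. We choose coordinates in which $a$
is a positive multiple of the last basis vector.

If $w\cdot\nu<0$ on $\partial\Omega_j\cap B_j$, then a segment in $B_j$ with direction $w$ that starts in $\Omega_j$ stays in
$\Omega_j$. For large $j$ this applies to all $w\in B(a,1/(2M))$. Hence, in any fixed ball and for large $j$, the set $\Omega_j$ is
the epigraph of a convex function $g_j$ with $g_j(0)=0$ and with Lipschitz constant bounded in terms of $M$. A subsequence of $(g_j)$
converges locally uniformly to a convex function, whose open epigraph we call $\Omega$. Then $B(a,1/(2M))\subset\rec\Omega$. In case
(b), the observation on segments also applies to $w=\pm b+sa$ for each fixed $s>0$ and large $j$. Thus $\pm b\in\rec\Omega$, and
$\Omega$ is a cylinder.

Extend $u_j$ below the graph of $g_j$, by zero if $\bullet=D$ and by $u_j(x',2g_j(x')-x_n)$ if $\bullet=N$. By \eqref{eq:normalized}
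and \eqref{eq:cacc}, the extensions are bounded in $H^1$ on each fixed ball. A subsequence converges to some $u$, weakly in $H^1$ and
strongly in $L^2$ on each ball. Also $\chi_{\Omega_j}\to\chi_\Omega$ almost everywhere. Therefore $\norm{u}{B_8}=1$,
$\jp{x}^{-n-1}\ee^{a\cdot x}u\in L^2(\Omega)$, and
\[
 \int_\Omega\nabla u\cdot\nabla\psi=z\int_\Omega u\psi
\]
for all $\psi\in C_c^\infty(\RR^n)$ if $\bullet=N$, and for all $\psi\in C_c^\infty(\Omega)$ if $\bullet=D$. In the latter case $u$
vanishes outside $\Omega$. As $\Omega$ is a Lipschitz epigraph, it follows in both cases that $u\in\cW(\Omega,B_R)$ for all $R$ and
$(\Delta+z)u=0$. This contradicts Theorem~\ref{thm:liouville}.
\end{proof}

\begin{lemma}\label{lem:LtoC}
{\upshape(a)} Theorem~\ref{thm:liouville} in $\RR^n$ implies Theorem~\ref{thm:carleman} in $\RR^n$.

{\upshape(b)} Assume Theorem~\ref{thm:liouville} only for cylinders in $\RR^n$, and let $X_0,X,Z,c,\varphi$ be as in
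Theorem~\ref{thm:carleman} with $0\notin\overline X$. Then there is $\eps_0>0$ such that the conclusion of
Theorem~\ref{thm:carleman} holds for those $\Omega$ which in addition satisfy $|x\cdot\nu|\le\eps_0$ on $\partial\Omega\cap X$.
\end{lemma}

\begin{proof}
A parameter $\eta>0$ will be fixed at the end. Constants $C$ do not depend on $\Omega$, $u$, $z$, $\tau$, or $\eta$, and $\tau$ is
large in terms of the data and $\eta$. Fix $\zeta\in C_c^\infty(X)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline{X_0}$. On
$\Omega$ put $\delta=\min\{r_0,\dist(\cdot,\partial\Omega)\}$. Almost everywhere in $\{\delta<r_0\}$, the vector $-\nabla\delta$ is a
normal at the nearest boundary point. So we can fix $r_0>0$, independently of $\Omega$, such that
\begin{equation}\label{eq:transversal}
 \nabla\varphi\cdot\nabla\delta\ge c/2\qquad\text{a.e.~in }\{\delta<r_0\}\cap\supp\zeta.
\end{equation}

\emph{Step 1: An interior estimate.}
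We have $P:=\ee^{\tau\varphi}(\Delta+\tau^2z)\ee^{-\tau\varphi}=S+A$ with the symmetric and antisymmetric parts
\[
 S=\Delta+\tau^2|\nabla\varphi|^2+\tau^2\Re z,\qquad A=-2\tau\nabla\varphi\cdot\nabla-\tau\Delta\varphi+\ii\tau^2\Im z.
\]
For $v\in C_c^\infty(X)$ this gives $\|Pv\|^2=\|Sv\|^2+\|Av\|^2+\langle[S,A]v,v\rangle$. For $\mu>0$, the operator
$\mu\tau^{-4}(S^2-A^2)+\tau^{-3}[S,A]$ has, with respect to the parameter $1/\tau$, the semiclassical principal symbol
\[
 \mu\bigl|(\xi+\ii\nabla\varphi)\cdot(\xi+\ii\nabla\varphi)-z\bigr|^2+4\varphi''(\xi,\xi)+4\varphi''(\nabla\varphi,\nabla\varphi).
\]
By \eqref{eq:pseudo} and compactness, for a large fixed $\mu$ this is bounded below by a positive multiple of $\jp{\xi}^4$ on
$\overline X\times\RR^n$, uniformly in $z\in Z$. As in the classical proof of Carleman estimates, see \cite[Section~3]{LL12},
G\aa rding's inequality then gives, for large $\tau\ge2\mu$,
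\[
 \tau^3\|v\|^2+\|Av\|^2\le C\|Pv\|^2.
\]
If $v$ has compact support in $\Omega\cap\supp\zeta$, then integration by parts and \eqref{eq:transversal} yield
\[
 -\Re\langle Av,v/\delta\rangle=\tau\int\frac{\nabla\varphi\cdot\nabla\delta}{\delta^2}|v|^2
 \ge\frac{c\tau}2\bigl(\|v/\delta\|^2-r_0^{-2}\|v\|^2\bigr).
\]
Hence $\tau^2\|v/\delta\|^2\le C\|Av\|^2+C\tau^2\|v\|^2$, and so
\begin{equation}\label{eq:interior}
 \tau^3\|v\|^2+\tau^2\|v/\delta\|^2\le C\|Pv\|^2.
\end{equation}
By approximation, the preceding inequalities hold for $v\in H^2$ with such support.

\emph{Step 2: The boundary layer.}
Put $W=\ee^{\tau\varphi}u$, $G=\ee^{\tau\varphi}(\Delta+\tau^2z)u$, and
\[
 \Sigma=\{x\in\Omega\cap\supp\zeta\colon\delta(x)\le3/\tau\},\qquad
 \Lambda=\int_\Sigma\ee^{2\tau\varphi}\bigl(|u|^2+\tau^{-2}|\nabla u|^2\bigr).
\]
Choose a maximal $1/\tau$-separated family $(p_i)$ among the points of $\partial\Omega$ within distance $3/\tau$ of $\supp\zeta$. The
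balls $B(p_i,4/\tau)$ cover $\Sigma$. Let $M\ge1$ be an upper bound for $2/c$, for $|\nabla\varphi|$ on $X$, and for $|z|$ on $Z$,
and take $R=R(M,\eta)$ from Lemma~\ref{lem:layer}. For large $\tau$, the balls $B(p_i,R/\tau)$ lie in $X$, and the lemma applies to
the function $u(p_i+\cdot/\tau)$ on $\tau(\Omega-p_i)$ with $a=\nabla\varphi(p_i)$. In case (b) we take $b=p_i/|p_i|$. Then
$|b\cdot\nu|\le(\eps_0+R/\tau)/|p_i|\le1/R$ on $\partial\Omega\cap B(p_i,R/\tau)$ if $\eps_0=\dist(0,X)/(2R)$ and $\tau$ is large.

For large $\tau$ we also have $|\tau\varphi(p_i+x/\tau)-\tau\varphi(p_i)-a\cdot x|\le1$ on $B_R$. Thus \eqref{eq:cacc} and
\eqref{eq:layer} show that the part of $\Lambda$ coming from $B(p_i,4/\tau)$ is at most
\[
 C\eta^2\norm{\jp{\tau(x-p_i)}^{-n-1}W}{X}^2+CR^2\ee^{2MR}\tau^{-4}\norm{G}{B(p_i,R/\tau)}^2.
\]
Since the $p_i$ are $1/\tau$-separated and $|x-p_i|\ge\delta(x)$, we have
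$\sum_i\jp{\tau(x-p_i)}^{-2n-2}\le C\jp{\tau\delta(x)}^{-2}$. Summation over $i$ gives
\begin{equation}\label{eq:Lambda}
 \tau^4\Lambda\le C\eta^2\tau^4\norm{\jp{\tau\delta}^{-1}W}{X}^2+C_\eta\norm{G}{X}^2.
\end{equation}

\emph{Step 3: Absorption.}
Mollifying the characteristic function of $\{\delta>2/\tau\}$, we obtain a smooth function $\chi$ with $0\le\chi\le1$ that vanishes
outside $\{\delta>1/\tau\}$, equals $1$ on $\{\delta>3/\tau\}$, and satisfies $|\nabla\chi|\le C\tau$ and $|\Delta\chi|\le C\tau^2$.
For $v=\chi\zeta W$ we have
\[
 Pv=\chi\zeta G+\ee^{\tau\varphi}\bigl(2\nabla(\chi\zeta)\cdot\nabla u+u\,\Delta(\chi\zeta)\bigr).
\]
The last term is supported in $\Sigma\cup\supp\nabla\zeta$. On $\supp\nabla\zeta$ we estimate $\nabla u$ by \eqref{eq:cacc} on balls
of radius $1/\tau$. This gives
\[
 \|Pv\|^2\le C(\tau^4\Lambda+\mathcal E),\qquad\text{where }\mathcal E=\norm{G}{X}^2+\tau^4\norm{W}{X\setminus X_0}^2.
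\]
Since $v=W$ on $(\Omega\cap X_0)\setminus\Sigma$, estimate \eqref{eq:interior} implies
\begin{align*}
 \tau^3\norm{W}{X_0}^2+\tau^4\norm{\jp{\tau\delta}^{-1}W}{X}^2
 &\le\tau^3\|v\|^2+\tau^2\|v/\delta\|^2+2\tau^4\Lambda+\mathcal E\\
 &\le C(\tau^4\Lambda+\mathcal E).
\end{align*}
We insert \eqref{eq:Lambda} and fix $\eta$ so small that its first term is absorbed on the left. This proves \eqref{eq:carleman}.
\end{proof}

\subsection{From the Carleman estimate to the Liouville theorem}

\begin{lemma}\label{lem:cylinder}
Let $n\ge2$. Theorem~\ref{thm:carleman} in $\RR^{n-1}$ implies Theorem~\ref{thm:liouville} for cylinders in $\RR^n$.
\end{lemma}

\begin{proof}
After a rigid motion, $\Omega=\Omega'\times\RR$ with $0\in\partial\Omega'$. We denote points by $(x,y)\in\RR^{n-1}\times\RR$ and write
$a=(a',a'')$. Then $a'\cdot\nu\le-c<0$ on $\partial\Omega'$.

Let $k$ be a Schwartz function on $\RR$ with compactly supported Fourier transform, and let $v$ be the convolution of
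$\ee^{a''y}u$ with $k$ in the variable $y$. It suffices to show that $v=0$ for every such $k$. The function $\ee^{-a''y}v$ is a
superposition of translates of $u$, so it satisfies the same equation and boundary condition. By the hypothesis on $u$ and
\eqref{eq:cacc}, the functions $v$, $\nabla_xv$, and all their $y$-derivatives belong to $L^2(\Omega)$ after multiplication by
$\jp{(x,y)}^{-m}\ee^{a'\cdot x}$.

Let $q$ be the convolution of $\jp{y}^{-m}$ with a non-negative, non-zero Schwartz function whose Fourier transform has compact
support. Then $q$ is comparable to $\jp{y}^{-m}$, and $|q'|+|q''|\le Cq$. For $\tau\ge1$ put $v_\tau=q(y/\tau)v$. Its Fourier
transform $\hat v_\tau(x,\sigma)$ with respect to $y$ vanishes for $\sigma$ outside a compact interval $J$ independent of $\tau$. Set
\[
 g_\tau=\bigl(\Delta_x+(\partial_y-a'')^2+z\bigr)v_\tau.
\]
Only derivatives of $q(y/\tau)$ contribute to $g_\tau$, so $|g_\tau|\le C\tau^{-1}(|v_\tau|+|\partial_yv_\tau|)$. As $J$ is bounded,
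\begin{equation}\label{eq:commutator}
 \norm{g_\tau(x,\cdot)}{L^2(\RR)}\le C\tau^{-1}\norm{v_\tau(x,\cdot)}{L^2(\RR)}\qquad\text{for a.e.~}x\in\Omega'.
\end{equation}
Testing the equation with products of functions of $x$ and of $y$ shows that, for almost every $\sigma$, we have
$\hat v_\tau(\cdot,\sigma)\in\cW(\Omega',B_R)$ for all $R$, and
\[
 (\Delta_x+z_\sigma)\hat v_\tau(\cdot,\sigma)=\hat g_\tau(\cdot,\sigma),\qquad z_\sigma=z+(\ii\sigma-a'')^2.
\]

Let $-\ell$ be a normal of $\Omega'$ at $0$, so that $\ell\cdot x>0$ on $\Omega'$ and $\ell\cdot a'\ge c$. Put
\[
 \varphi(x)=\bigl(a'-\tfrac c2\ell\bigr)\cdot x+(\ell\cdot x)^2-|x|^4.
\]
At $x=0$ we have $\varphi''\ge0$ and $\varphi''(\nabla\varphi,\nabla\varphi)\ge c^2/2$. Hence, for small $r\le c/2$, condition
\eqref{eq:pseudo} holds on $\overline{B_r}$ with $Z=\{z_\sigma\colon\sigma\in J\}$, and $\nabla\varphi\cdot\nu\le-c/4$ on $B_r$ for all
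normals $\nu$ of $\Omega'$. The function $\Phi(x)=\tau\varphi(x/\tau)$ satisfies
\begin{equation}\label{eq:Phi}
 \Phi(x)\le a'\cdot x-\tau(r/2)^4\qquad\text{on }\Omega'\cap Y_\tau,\quad Y_\tau:=B_{\tau r}\setminus B_{\tau r/2}.
\end{equation}
We apply Theorem~\ref{thm:carleman} with $X=B_r$ and $X_0=B_{r/2}$ to $\hat v_\tau(\tau\,\cdot,\sigma)$ on $\tau^{-1}\Omega'$, and
integrate over $\sigma\in J$. By Plancherel's theorem,
\[
 \norm{\ee^\Phi v_\tau}{B_{\tau r/2}\times\RR}^2\le C\tau\norm{\ee^\Phi g_\tau}{B_{\tau r}\times\RR}^2
 +C\tau\norm{\ee^\Phi v_\tau}{Y_\tau\times\RR}^2.
\]
By \eqref{eq:commutator}, the first term on the right is at most $C\tau^{-1}\norm{\ee^\Phi v_\tau}{B_{\tau r}\times\RR}^2$, so for
large $\tau$ it is absorbed by the other two terms. By \eqref{eq:Phi} and $q(y/\tau)\le C\tau^m\jp{y}^{-m}$, the last term is
$O(\tau^{4m+1}\ee^{-2\tau(r/2)^4})$. Thus the left-hand side tends to zero as $\tau\to\infty$. Since $\ee^\Phi q(y/\tau)$ converges
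locally uniformly to a positive function, we conclude that $v=0$.
\end{proof}

\begin{lemma}\label{lem:pointed}
Let $n\ge2$. If Theorem~\ref{thm:liouville} holds for cylinders in $\RR^n$, then it holds in $\RR^n$ in general.
\end{lemma}

\begin{proof}
Let $\Omega$, $a$, $z$, $u$ be as in the theorem, where $\Omega$ is not a cylinder. We may assume that $0\in\Omega$. We first observe
that
\begin{equation}\label{eq:conical}
 0\le x\cdot\nu=o(|x|)\qquad\text{on }\partial\Omega\text{ as }|x|\to\infty.
\end{equation}
Indeed, if $x_j\in\partial\Omega$, $|x_j|\to\infty$, and $x_j/|x_j|\to b$, then $b\in\rec\Omega$, so $b\cdot\nu_j\le0$ for any normals
$\nu_j$ at $x_j$. By \eqref{eq:conical}, on a fixed bounded set $X$ with $0\notin\overline X$, the quantity $x\cdot\nu$ tends to zero
uniformly on $\partial(R^{-1}\Omega)\cap X$ as $R\to\infty$. So the additional hypothesis of Lemma~\ref{lem:LtoC}\,(b) holds for
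$R^{-1}\Omega$ if $R$ is large.

\emph{Step 1: $u$ decays exponentially in all directions.}
For $x\ne0$ define
\[
 h(x)=\lim_{r\downarrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\norm{u}{B(\tau x,\tau r)}\in[-\infty,\infty).
\]
This function is upper semicontinuous and positively homogeneous of degree one. It satisfies $h(x)\le-a\cdot x$, and $h=-\infty$
outside $\rec\Omega$. If $Y\subset\RR^n\setminus\{0\}$ is compact, $\varphi$ is continuous, and $x_0$ is an interior point of $Y$, then
the definition and a finite covering give
\begin{equation}\label{eq:laplace}
 (h+\varphi)(x_0)\le\limsup_{\tau\to\infty}\frac1\tau\ln\norm{\ee^{\tau\varphi(\cdot/\tau)}u}{\tau Y}\le\max_Y(h+\varphi).
\end{equation}

As $\rec\Omega$ contains no line, there is $\ell\in\RR^n$ with $\ell\cdot x\ge|x|$ on $\rec\Omega$. Fix $\eps>0$ such that
$a_1=a-\eps\ell$ is still an interior point of $\rec\Omega$. We claim that
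\begin{equation}\label{eq:h}
 h(x)\le-\eps|x|\qquad\text{for all }x\ne0.
\end{equation}
We may assume that $h\not\equiv-\infty$. Then
\[
 \sigma(s)=-\max_{|x|=1}\bigl(h(x)+s\,a_1\cdot x\bigr),\qquad0\le s\le1,
\]
is finite and continuous, and $\sigma(1)\ge\eps$. We have to show that $\sigma(0)\ge\eps$.

Let $s\in(0,1]$ with $\sigma(s)>0$, and let the maximum be attained at $x_0$. Suppose that $x_0$ is not parallel to $a_1$, and put
\[
 \varphi(x)=s\,a_1\cdot x+\sigma(s)|x|-|x-x_0|^4.
\]
Then $h+\varphi\le-|x-x_0|^4$, with equality at $x_0$. At $x_0$ we have $\varphi''\ge0$ and
\[
 \varphi''(\nabla\varphi,\nabla\varphi)=\sigma(s)s^2\bigl(|a_1|^2-(a_1\cdot x_0)^2\bigr)>0.
\]
Hence \eqref{eq:pseudo} holds with $Z=\{z\}$ and $X=B(x_0,r)$ for small $r<1$. Since $a_1\cdot\nu\le-c_1<0$ on $\partial\Omega$,
relation \eqref{eq:conical} gives $\nabla\varphi\cdot\nu\le-sc_1/2$ on $\partial(\tau^{-1}\Omega)\cap X$ if $r$ is small and $\tau$ is
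large. We apply Lemma~\ref{lem:LtoC}\,(b) with $X_0=B(x_0,r/2)$ to $u(\tau\,\cdot)$, which is annihilated by $\Delta+\tau^2z$. Together
with \eqref{eq:laplace}, this yields $0\le-(r/2)^4$, a contradiction.

Thus $x_0=\pm a_1/|a_1|$, and the minus sign is excluded because $-a_1\notin\rec\Omega$. It follows that
\[
 \sigma(s)=-h(x_0)-s|a_1|\ge-h(x_0)-|a_1|\ge\sigma(1)\ge\eps.
\]
So the continuous function $\sigma$ takes no value in $(0,\eps)$ on $(0,1]$. Therefore $\sigma\ge\eps$ on $[0,1]$, which proves
\eqref{eq:h}.

\emph{Step 2: Exponential decay is impossible.}
By \eqref{eq:h}, \eqref{eq:laplace}, and summation over dyadic annuli,
\begin{equation}\label{eq:decay}
 N(R):=-\ln\norm{u}{\RR^n\setminus B_R}\ge\eps R/2\qquad\text{for large }R.
\end{equation}
Suppose that $u\ne0$. Since $u$ is real analytic and $\Omega$ is connected and unbounded, $N(R)$ is finite for all $R$. By
\eqref{eq:decay} and \eqref{eq:cacc} we have $u\in H^1(\Omega)$, and testing the equation with cut-offs of $\bar u$ gives
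$\|\nabla u\|^2=z\|u\|^2$. Hence $z$ is real and $z\ge0$.

Put $Q=2^{12}$, $Z=[0,z/(16\eps)^2]$, and
\[
 X=\{1/2<|x|<2Q\},\qquad X_0=\{1<|x|<Q\}.
\]
The function $\varphi_0=|x|^{1/2}$ satisfies \eqref{eq:pseudo}. Indeed, as $Z\subset[0,\infty)$, the relevant $\xi$ are orthogonal to
$x$ with $|\xi|\ge|\nabla\varphi_0|$, and for these
\[
 \varphi_0''(\xi,\xi)+\varphi_0''(\nabla\varphi_0,\nabla\varphi_0)=|x|^{-3/2}\bigl(\tfrac12|\xi|^2-\tfrac14|\nabla\varphi_0|^2\bigr)>0.
\]
Fix $s>0$ so small that $\varphi=\varphi_0+s\,a\cdot x$ also satisfies \eqref{eq:pseudo} and that $|s\,a\cdot x|\le1/2$ on $X$. By
\eqref{eq:conical}, $\nabla\varphi\cdot\nu$ is bounded above by a negative constant on $\partial(R^{-1}\Omega)\cap X$ for all large
$R$.

Let $\tau=N(QR)/128$. By \eqref{eq:decay} we have $\tau\ge16\eps R$, so that $z'=R^2z/\tau^2\in Z$. The function $u(R\,\cdot)$ is
annihilated by $\Delta+\tau^2z'$. On $X$ we have $\varphi\le92$. Moreover, $\varphi\le3/2$ where $|x|\le1$, and $\varphi\ge7/2$ where
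$|x|\ge16$. Hence Lemma~\ref{lem:LtoC}\,(b) gives, for large $R$,
\[
 \ee^{7\tau/2}\norm{u}{B_{QR}\setminus B_{16R}}\le C\tau^{1/2}\bigl(\ee^{3\tau/2}\norm{u}{\RR^n}+\ee^{92\tau}\ee^{-128\tau}\bigr).
\]
Since also $\norm{u}{\RR^n\setminus B_{QR}}=\ee^{-128\tau}$, we obtain $N(16R)\ge\tau$ for large $R$. In other words,
\[
 N(256R)\le128\,N(R)\qquad\text{for all large }R.
\]
Iterating this inequality contradicts \eqref{eq:decay}. Hence $u=0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:carleman} and~\ref{thm:liouville}]
For $n=1$ we may assume in Theorem~\ref{thm:liouville} that $\Omega=(0,\infty)$ and $a>0$. Then $u$ is a multiple of
$\cos(\sqrt zx)$, of $\sin(\sqrt zx)$, or of $x$, and no non-zero function of this form has the assumed decay. So
Theorem~\ref{thm:liouville} holds for $n=1$. If it holds in $\RR^{n-1}$, then so does Theorem~\ref{thm:carleman} by
Lemma~\ref{lem:LtoC}\,(a), and Lemmas~\ref{lem:cylinder} and~\ref{lem:pointed} give Theorem~\ref{thm:liouville} in $\RR^n$. Both
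theorems follow by induction.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We keep the notation of Section~\ref{sec:carleman}. Both parts of Theorem~\ref{thm:main} use the same weight.

\begin{lemma}\label{lem:radial}
Let $0<r\le1\le L_1$, and put
\[
 X=\{r/2<|x|<4L_1\},\qquad X_0=\{r<|x|<3L_1\},\qquad\varphi(x)=|x|^{-4}.
\]
There are $C,\tau_0,z_0>0$, depending only on $n$, $r$, and $L_1$, such that \eqref{eq:carleman} holds for every open convex
$\Omega\subset\RR^n$ containing $B_1$, all $u\in\cW(\Omega,X)$, all $\tau\ge\tau_0$, and all $z\in\CC$ with $|\Re z|\le z_0$.
\end{lemma}

\begin{proof}
As $B_1\subset\Omega$, we have $x\cdot\nu\ge1$ on $\partial\Omega$, and so $\nabla\varphi\cdot\nu\le-4(4L_1)^{-6}$ on
$\partial\Omega\cap X$. Let $z_0=\min_{\overline X}|\nabla\varphi|^2$. If $(\xi+\ii\nabla\varphi)\cdot(\xi+\ii\nabla\varphi)=z$ with
$|\Re z|\le z_0$, then $|\xi|^2\le2|\nabla\varphi|^2$, whence
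\[
 \varphi''(\xi,\xi)+\varphi''(\nabla\varphi,\nabla\varphi)\ge|x|^{-6}\bigl(20|\nabla\varphi|^2-4|\xi|^2\bigr)>0.
\]
Thus Theorem~\ref{thm:carleman} covers every compact part of the strip $|\Re z|\le z_0$.

For large $|\Im z|$, let $\zeta$, $W$, $G$ be as in the proof of Lemma~\ref{lem:LtoC}, and use the test function
$\zeta^2\ee^{2\tau\varphi}\bar u$. The real and imaginary parts of the resulting identity give, with
$\beta=\norm{\zeta\ee^{\tau\varphi}\nabla u}{X}$,
\[
 \beta^2+\tau^2|\Im z|\,\norm{\zeta W}{X}^2\le z_0\tau^2\norm{W}{X}^2+2\norm{G}{X}\norm{W}{X}+C\tau\beta\norm{W}{X}.
\]
Hence $\tau^4|\Im z|\,\norm{W}{X_0}^2\le C'\tau^4\norm{W}{X}^2+\norm{G}{X}^2$. This implies \eqref{eq:carleman} for
$|\Im z|\ge C'+1$.
\end{proof}

By scaling, it suffices to prove Theorem~\ref{thm:main} for $\rho=1$. From now on, constants depend only on $d$ and $L$. We set
$L_1=L+3$ and fix a maximal $1$-separated family $(x_i)$ in $\Omega$.

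\begin{proof}[Proof of Theorem~\ref{thm:main}\,(a)]
Let $f\in\Ran\EE_\Omega^\bullet(\lambda)$ and $H=-\Delta_\Omega^\bullet$. Following Jerison and Lebeau \cite{JL99}, define
\[
 F(\cdot,t)=\frac{\sinh(t\sqrt H)}{\sqrt H}f,\qquad t\in\RR.
\]
This function is harmonic in the convex set $\Omega\times\RR$ and belongs to $\cW(\Omega\times\RR,U)$ for every ball $U$. It satisfies
$F(\cdot,0)=0$, $\partial_tF(\cdot,0)=f$, and
\begin{equation}\label{eq:F}
 |t|\,\norm{f}{L^2(\Omega)}\le\norm{F(\cdot,t)}{L^2(\Omega)}\le|t|\,\ee^{|t|\sqrt\lambda}\norm{f}{L^2(\Omega)}.
\end{equation}

Let $r$ and $r_1$ be the radii from Lemma~\ref{lem:interior}. We apply \eqref{eq:hyp} at $x_i$ and cover the resulting unit ball by
boundedly many balls of radius $r_1$ centred in it. This gives points $y_i$ with
\[
 |x_i-y_i|\le L+1,\qquad B(y_i,1)\subset\Omega,\qquad|\omega\cap B(y_i,r_1)|\ge c\gamma|B(y_i,r_1)|.
\]
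Write $F_i(s)$ for the $L^2$-norm of $F$ over $(\Omega\times\RR)\cap B((y_i,0),s)$. Lemma~\ref{lem:radial}, with $n=d+1$, $z=0$, and
origin at $(y_i,0)$, gives
\[
 F_i(L_1)\le\ee^{C\tau}F_i(r)+\ee^{-c\tau}F_i(4L_1)
\]
for all $\tau$ above a fixed threshold. Optimizing in $\tau$, we find a fixed $\alpha\in(0,1)$ with
$F_i(L_1)\le CF_i(r)^\alpha F_i(4L_1)^{1-\alpha}$. Lemma~\ref{lem:interior} now yields
\[
 F_i(L_1)\le C\norm{f}{L^2(\omega\cap B(y_i,r_1))}^{\vartheta}F_i(4L_1)^{1-\vartheta},\qquad\vartheta=\frac{c}{\ln(2/\gamma)}\in(0,1).
\]
The balls of radius $L_1$ around the points $(y_i,0)$ cover $\Omega\times(-1,1)$, and those of radius $4L_1$ have bounded overlap. We
square, sum over $i$, and use H\"older's inequality and \eqref{eq:F}. The result is
\[
 \norm{f}{L^2(\Omega)}\le C\ee^{4L_1\sqrt\lambda}\norm{f}{L^2(\omega)}^{\vartheta}\norm{f}{L^2(\Omega)}^{1-\vartheta},
\]
which proves \eqref{eq:spectral}.

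For the cost we use \cite[Theorem~2.8]{NTTV20}, which in our setting reads as follows. If
$\norm{f}{L^2(\Omega)}^2\le d_0\ee^{d_1\sqrt\lambda}\norm{f}{L^2(\omega)}^2$ for all $\lambda>0$ and
$f\in\Ran\EE_\Omega^\bullet(\lambda)$, then the system is null-controllable in every time $T>0$ with
\[
 C_T^2\le\frac{C_1d_0(2d_0+1)^{C_2}}{T}\exp\Bigl(\frac{C_3d_1^2}{T}\Bigr),
\]
where $C_1,C_2,C_3$ are universal. Taking $d_0=(2/\gamma)^{2K}$ and $d_1=2K\ln(2/\gamma)$, and then enlarging $K$, we obtain
\eqref{eq:cost-a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(b)]
We prove \eqref{eq:obs}. Passing from $w$ to $\ee^{-t\norm{V_-}{\infty}}w$ makes the potential non-negative, at most doubles its
norm, and accounts for the factor $\ee^{T\norm{V_-}{\infty}}$ in \eqref{eq:cost-b}. So let
\[
 \partial_tw-\Delta_\Omega^\bullet w+Vw=0,\qquad0\le V\le M.
\]
Then $\norm{w(t)}{L^2(\Omega)}$ is non-increasing. By maximal regularity, $\partial_tw$ and $\Delta_\Omega^\bullet w$ belong to
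$L^2((t',T)\times\Omega)$ for every $t'>0$.

\emph{Step 1: A parabolic Carleman estimate.}
Choose $y_i$ with $|x_i-y_i|\le L$ and $B(y_i,1)\subset\omega$. We fix $i$, move $y_i$ to the origin, and take $X$, $X_0$, $\varphi$
from Lemma~\ref{lem:radial} with $n=d$ and $r=1$. Let $0<t'<t''\le T$, write $J=(t',t'')=(t_*-2l,t_*+2l)$, and put
\[
 \psi(t)=-16(t-t_*)^2/l^2,\qquad\Phi(t,x)=\varphi(x)+\psi(t).
\]
Let $U=\chi(t)w$, where $\chi\in C_c^\infty(J)$ satisfies $0\le\chi\le1$, $|\chi'|\le C/l$, and $\chi=1$ for $|t-t_*|\le l$. We assume
that
\begin{equation}\label{eq:tau}
 \tau\ge C_0\Bigl(1+\frac1{t''-t'}+M^{2/3}\Bigr)
\end{equation}
with a sufficiently large constant $C_0\ge1$.

Set $h=l/\sqrt\tau$ and choose smooth functions $\theta_j$, $j\in\ZZ$, supported in $[(j-1)h,(j+1)h]$, with $\sum_j\theta_j^2=1$ and
$|\theta_j'|\le C/h$. Put $\mu_j=\tau\psi'(jh)$. If $\supp\theta_j$ meets $J$, then $|\mu_j|\le96\tau/l\le z_0\tau^2$. After
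multiplication by $\ee^{\mu_jt}$ and Fourier transformation in $t$, the operator $\Delta-\partial_t$ becomes $\Delta+\tau^2z$ with
$\Re z=\mu_j/\tau^2$. By Lemma~\ref{lem:radial} and Plancherel's theorem, \eqref{eq:carleman} therefore holds for $\theta_jU$, with
$\Delta-\partial_t$ in place of $\Delta+\tau^2z$, with the weight $\ee^{\tau\varphi+\mu_jt}$, and with integration over $t\in\RR$. On
$\supp\theta_j$ we have $|\tau\psi(t)-\tau\psi(jh)-\mu_j(t-jh)|\le16$, so the weight can be replaced by $\ee^{\tau\Phi}$. Summing over
$j$ and using $(\Delta-\partial_t)U=VU-\chi'w$, we obtain
\begin{align*}
 \tau^3\norm{\ee^{\tau\Phi}U}{J\times X_0}^2\le{}&C\bigl(M^2+\tau l^{-2}\bigr)\norm{\ee^{\tau\Phi}U}{J\times X}^2
 +C\norm{\ee^{\tau\Phi}\chi'w}{J\times X}^2\\
 &+C\tau^4\norm{\ee^{\tau\Phi}U}{J\times(X\setminus X_0)}^2,
\end{align*}
where spatial integration is restricted to $\Omega$. By \eqref{eq:tau}, the first term on the right is absorbed by the left-hand side
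and the last term.

\emph{Step 2: An estimate between two times.}
On $J\times X$ we have $\Phi\le16$. Moreover, $\Phi\le0$ where $\chi'\ne0$, and $\Phi\le(3L_1)^{-4}$ where $|x|\ge3L_1$. For a small
fixed $c_0\in(0,1)$ we have $\Phi\ge(2L_1)^{-4}$ if $|x|\le L_1$ and $t\in J_0=(t_*-c_0l,t_*+c_0l)$. Hence Step~1 gives
\[
 \norm{w}{J_0\times B(y_i,L_1)}^2\le C\tau\ee^{32\tau}\norm{w}{J\times B(y_i,1)}^2+C\tau\ee^{-2c\tau}\norm{w}{J\times B(y_i,4L_1)}^2
\]
with $c=(2L_1)^{-4}-(3L_1)^{-4}$. We sum over $i$, using bounded overlap and the monotonicity of $\norm{w(t)}{L^2(\Omega)}$. After
enlarging $C_0$, this shows that under \eqref{eq:tau}
\begin{equation}\label{eq:twotimes}
 \norm{w(t'')}{L^2(\Omega)}^2\le\frac{\ee^{33\tau}}{t''-t'}\int_{t'}^{t''}\norm{w(t)}{L^2(\omega)}^2\dd t
 +\ee^{-c\tau}\norm{w(t')}{L^2(\Omega)}^2.
\end{equation}

\emph{Step 3: Telescoping.}
We conclude as in \cite{Mil10,PW13}. Put $q=34/(34+c)$ and, for $k\ge0$,
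\[
 t_k=q^kT,\qquad\tau_k=q^{-k}C_0\Bigl(1+\frac1{(1-q)T}+M^{2/3}\Bigr).
\]
We apply \eqref{eq:twotimes} on $(t_{k+1},t_k)$ with $\tau=\tau_k$ and multiply by $\ee^{-34\tau_k}$. Since
$(34+c)\tau_k=34\tau_{k+1}$ and $q^{-k}\ee^{-\tau_k}\le1$, we get
\begin{multline*}
 \ee^{-34\tau_k}\norm{w(t_k)}{L^2(\Omega)}^2-\ee^{-34\tau_{k+1}}\norm{w(t_{k+1})}{L^2(\Omega)}^2\\
 \le\frac1{(1-q)T}\int_{t_{k+1}}^{t_k}\norm{w(t)}{L^2(\omega)}^2\dd t.
\end{multline*}
Summation over $k$ proves \eqref{eq:obs} with a constant of the form \eqref{eq:cost-b}.
\end{proof}

\appendix

\section{Propagation of smallness in the interior}\label{sec:app}

Estimates of the following kind are classical, see \cite{Ves99,Kov01,AEWZ14}. We include a proof because we need the dependence of
the exponent on $\gamma$.

\begin{lemma}\label{lem:interior}
There are $r,r_1\in(0,1)$ and $C\ge2$, depending only on $d$, with the following property. Let $F$ be harmonic and square integrable
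in the unit ball $B_1\subset\RR^{d+1}$ with $F(\cdot,0)=0$, and put $f=\partial_tF(\cdot,0)$. Let $E\subset\RR^d$ be a measurable
subset of $B(0,r_1)$ with $|E|\ge\gamma|B(0,r_1)|$, where $\gamma\in(0,1]$. Then
\[
 \norm{F}{L^2(B_r)}\le C\norm{f}{L^2(E)}^{\theta}\norm{F}{L^2(B_1)}^{1-\theta},\qquad\theta=\frac1{C\ln(2/\gamma)}.
\]
\end{lemma}

\begin{proof}
First let $g$ be holomorphic near the disc $\{|s|\le5\}$ and bounded by $1$ there. Suppose that $|g|\le\eps\le1$ on a set
$I\subset[-1,1]$ of measure at least $\mu\in(0,1]$. For $N\in\NN$ choose $s_1,\dots,s_N\in\overline I$ with
$|s_j-s_k|\ge|j-k|\mu/N$. Lagrange interpolation at these points, with Hermite's remainder formula on the circle $|s|=5$, gives
$|g(s)|\le(4\ee/\mu)^N\eps+2^{1-N}$ for $|s|\le1$. This bound is trivial for $N=0$. With
$N=\lfloor\ln(1/\eps)/\ln(8\ee/\mu)\rfloor$ we obtain
\begin{equation}\label{eq:1d}
 \sup_{|s|\le1}|g(s)|\le6\Bigl(\sup_I|g|\Bigr)^{\ln2/\ln(8\ee/\mu)}.
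\end{equation}

Normalize $\norm{F}{L^2(B_1)}$ to be a small dimensional constant. By the interior estimates for harmonic functions, $f$ then extends
holomorphically to a ball in $\CC^d$ of some radius $12r_1<1$ depending only on $d$, with $|f|\le1$ there. By Chebyshev's inequality,
$|f|\le C\gamma^{-1/2}\norm{f}{L^2(E)}$ on a set $E'\subset E$ with $|E'|\ge|E|/2$. Let $x\in B(0,r_1)$. Polar coordinates around $x$
provide a unit vector $b$ such that $I=\{s\in[0,1]\colon x+2r_1sb\in E'\}$ has measure at least $c\gamma$. Applying \eqref{eq:1d} to
$g(s)=f(x+2r_1sb)$ gives
\[
 \sup_{B(0,r_1)}|f|\le C\norm{f}{L^2(E)}^{c/\ln(2/\gamma)},
\]
since $\gamma^{-1/\ln(2/\gamma)}\le\ee$.

Let $r_2=r_1/(2\sqrt d)$. We apply \eqref{eq:1d} with $I=[-1,1]$ successively in each variable, starting from the cube
$[-r_2,r_2]^d$. This yields the same bound, with other constants $c$ and $C$, for the supremum $\mathcal S$ of $|f|$ over the complex
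polydisc of radius $r_2$. By Cauchy's estimates, $|\Delta^kf|\le d^k(2k)!\,(2/r_2)^{2k}\mathcal S$ on $[-r_2/2,r_2/2]^d$. The Taylor
expansion
\[
 F(x,t)=\sum_{k\ge0}\frac{t^{2k+1}}{(2k+1)!}(-\Delta)^kf(x)
\]
therefore shows that $|F|\le C\mathcal S$ on $B_r$ with $r=r_2/(4\sqrt d)$. This proves the lemma.
\end{proof}

\end{document}
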